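\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.54cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HSIC}{\mathrm{HSIC}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{On the Number of Directions Recovered by\\ Kernel Dependence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Ruan showed that maximizing the Hilbert--Schmidt Independence Criterion (HSIC) can discard a
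relevant feature. We determine how far this failure extends when the method is told the true
dimension $d$, searches over all $d$-dimensional projections, and faces irrelevant directions that are
independent noise. With Gaussian covariates, distance covariance always recovers one relevant
direction, and in an explicit example it fills the other $d-1$ with pure noise. With any bounded
radial kernel, the maximizer can be almost orthogonal to the entire relevant subspace. The same is
true of distance covariance when $d\ge2$ and the noise is not Gaussian. These examples contradict
consistency claims in the literature on sufficient dimension reduction. For a single index with a
polynomial link of degree $n$, Gaussian-kernel HSIC with a linear response kernel is always correct if
and only if $n\le8$, and its worst-case alignment with the index is of order $n^{-1/2}$.
\end{abstract}

\section{Introduction}

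A response often depends on many covariates only through a few features, or a few linear combinations
of them. Feature selection and sufficient dimension reduction~\cite{Li91} try to find these without
fitting a model. A convenient way to do so is to score each candidate by its dependence with the
response and keep the best one. Two widely used scores are the Hilbert--Schmidt Independence
Criterion (HSIC)~\cite{Gretton05,Song12} and distance covariance~\cite{Szekely07}, which is HSIC for a
particular unbounded kernel~\cite{Sejdinovic13}.

Liu and Ruan~\cite{LiuRuan24} showed that this approach can fail even with infinite data. In their
example the maximizer is too small: it keeps the stronger of two binary features and drops the weaker.
One might hope that the problem disappears once the method is told how many directions to keep. For
standardized covariates $X\in\R^p$ and a response $Y$ that depends on $X$ through a $d$-dimensional
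subspace $V_0$, the procedure then becomes
\begin{equation}\label{eq:procedure}
 V_*\in\argmax_{V\subseteq\R^p:\ \dim V=d}H(V),\qquad H(V)=\HSIC(B^\top X;Y),
\end{equation}
where the columns of $B\in\R^{p\times d}$ are an orthonormal basis of $V$. This is an established
method of dimension reduction~\cite{ShengYin13,ZhangYin15,ShengYin16,WuChen21,Huang24}. It has been
stated to recover $V_0$ whenever the components of $X$ in $V_0$ and in $V_0^\perp$ are independent, as
they are for Gaussian covariates.

We show that it does not, and we determine what it does recover. For $p\ge2d$, the following table
gives the smallest possible value of $\dim(V_*\cap V_0)$, which is the number of relevant directions
that the method is guaranteed to find.
\begin{center}
\begin{tabular}{l|cc}
 & Gaussian covariates & any independent noise\\ \hline
bounded radial kernel, any $d$ & $0$ & $0$\\
distance covariance, $d=1$ & $1$ & $1$\\
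distance covariance, $d\ge2$ & $1$ & $0$
\end{tabular}
\end{center}
The middle row is due to Sheng and Yin~\cite{ShengYin13}. The other two are new, as far as we know.
Every zero holds in a strong sense: all the principal angles between $V_*$ and $V_0$ can be
arbitrarily close to $90^\circ$.

\subsection{Problem Setup: Definitions, Notation and Assumptions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and Hilbert space norms, and
$e_1,e_2,\dots$ for standard basis vectors. Let $k_Y(y,y')=\langle\Phi(y),\Phi(y')\rangle$ be a
positive semidefinite kernel with feature map $\Phi$, and put $\bar\Phi(Y)=\Phi(Y)-\E\Phi(Y)$.

\begin{definition}[HSIC]
If $(U',Y')$ is an independent copy of $(U,Y)$, then
\[
 \HSIC(U;Y)=\E\big[k_X(U,U')\,\langle\bar\Phi(Y),\bar\Phi(Y')\rangle\big].
\]
\end{definition}

Expanding the inner product gives the usual three-term formula. Adding a constant to $k_X$ has no
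effect, which lets us treat bounded kernels and distances together.

\begin{assumption}\label{as:kx}
For a nonzero measure $\mu\ge0$ on $(0,\infty)$ with $\int\min(1,t)\,\mu(dt)<\infty$,
\[
 k_X(x,x')=\int\big(e^{-t|x-x'|^2}-1\big)\,\mu(dt).
\]
\end{assumption}

We call $k_X$ \emph{bounded} if $\mu$ is finite. Up to an additive constant, these are the kernels
of~\cite{LiuRuan24}, and they include the Gaussian and Laplace kernels. We call $k_X$ a
\emph{distance kernel} if $k_X(x,x')=-|x-x'|^\alpha$ with $0<\alpha<2$, which corresponds to
$\mu(dt)\propto t^{-1-\alpha/2}dt$. For a distance kernel and
$k_Y(y,y')=|y|^\alpha+|y'|^\alpha-|y-y'|^\alpha$, HSIC is the squared $\alpha$-distance covariance.

\begin{assumption}\label{as:ky}
The kernel $k_Y$ on $\R$ is continuous, positive semidefinite and not constant.
\end{assumption}

There are then two points at which $\Phi$ differs. A \emph{binary} response takes these two values,
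which we code as $\pm1$. The \emph{central subspace} is the smallest subspace $V$ such that $Y$ and
$X$ are conditionally independent given the orthogonal projection $P_VX$.

\begin{assumption}\label{as:model}
The covariates $X=(Z,W)\in\R^d\times\R^{p-d}$ have mean zero and covariance $I_p$. The noise $W$ is
independent of $(Z,Y)$, the central subspace is $V_0=\spn(e_1,\dots,e_d)$, and
$\E[(1+|X|^2)\|\Phi(Y)\|]<\infty$.
\end{assumption}

We call such a distribution a \emph{model}. Assumptions~\ref{as:kx} and~\ref{as:ky} are in force
throughout. Write $B=\binom{A}{N}$ with $A\in\R^{d\times d}$, so that $A^\top A+N^\top N=I_d$, and
define the \emph{alignment}
\[
 \rho(V)=\|A\|.
\]
This is the cosine of the smallest principal angle between $V$ and $V_0$. Thus $\rho(V)=1$ exactly
when $V\cap V_0\ne\{0\}$, and $\rho(V)=0$ exactly when $V\perp V_0$.

We use the standard Fourier form of HSIC. The measure $\Lambda=\int\mathcal N(0,2tI_d)\,\mu(dt)$ on
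$\R^d$ integrates $\min(1,|\omega|^2)$, and
$k_X(x,x')=\int(\cos(\omega\cdot(x-x'))-1)\,\Lambda(d\omega)$. By Fubini's theorem,
\begin{equation}\label{eq:fourier}
 H(V)=\int\|\psi(B\omega)\|^2\,\Lambda(d\omega)
     =\int\|\psi_0(A\omega)\|^2\,|\varphi(N\omega)|^2\,\Lambda(d\omega),
\end{equation}
where $\psi(\xi)=\E[e^{i\xi\cdot X}\bar\Phi(Y)]$, $\psi_0(u)=\E[e^{iu\cdot Z}\bar\Phi(Y)]$ and
$\varphi(w)=\E e^{iw\cdot W}$. For a bounded kernel $\Lambda$ is finite, and for a distance kernel
$\Lambda(d\omega)\propto|\omega|^{-d-\alpha}d\omega$. The function $H$ is continuous on the compact
set of $d$-dimensional subspaces, so maximizers exist. If $Y$ is binary or $k_Y$ is characteristic,
then $\psi_0\not\equiv0$ and hence $H(V_0)>0$. The table refers to this case.

\subsection{Main Results}

Our first result is a single smooth model on which every kernel fails in the same way.

\begin{theorem}\label{thm:one}
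Let $d\ge2$, $p\ge2d-1$ and $X\sim\mathcal N(0,I_p)$. Let $Y$ be binary with
\begin{equation}\label{eq:example}
 \E[Y\mid X]=\frac{\sin X_1}{3}\Big(2-\frac1{d-1}\sum_{j=2}^d\cos X_j\Big).
\end{equation}
The central subspace is $V_0$. For every $k_X$ and $k_Y$, the maximizers in~\eqref{eq:procedure} are
exactly the subspaces
\[
 \spn(e_1)\oplus V',\qquad V'\subseteq V_0^\perp,\quad\dim V'=d-1 .
\]
In particular, the sets $S$ maximizing $\HSIC(X_S;Y)$ subject to $|S|=d$ consist of the first feature
and any $d-1$ noise features.
\end{theorem}

For $d=2$ and $p=3$, the pair $(X_1,X_3)$ therefore beats the true pair $(X_1,X_2)$ under distance
covariance, and under the Gaussian and Laplace kernels at every bandwidth. One relevant direction
survives in this example. For bounded kernels that direction can be lost too, even when it is the
only one.

\begin{theorem}\label{thm:bounded}
Let $k_X$ be bounded, $d\ge1$, $p\ge2d$ and $\eps\in(0,1)$. There is a model with
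$X\sim\mathcal N(0,I_p)$ and binary $Y$ in which every maximizer satisfies $\rho(V_*)<\eps$.
\end{theorem}

The conclusion cannot be strengthened to $\rho(V_*)=0$, because $H$ vanishes on subspaces orthogonal
to $V_0$. Distance kernels are different: they are homogeneous, and this protects one direction.

\begin{proposition}\label{prop:positive}
Let $k_X$ be a distance kernel, and consider a model in which $W$ is Gaussian or $d=1$. Then
$H(V)\le\rho(V)^\alpha\max H$ for every $V$. Consequently, if $H(V_0)>0$, every maximizer contains a
nonzero vector of $V_0$.
\end{proposition}

\begin{proof}
Write $\rho=\rho(V)$. The cases $\rho=0$ and $\rho=1$ are trivial, so let $0<\rho<1$. If $d=1$, use
$|\varphi|\le1$ in~\eqref{eq:fourier} and rescale $\omega$ to get $H(V)\le\rho^\alpha H(V_0)$. If $W$
is Gaussian, then for a constant $c>0$,
\[
 H(V)=c\int\|\psi_0(A\omega)\|^2\,e^{|A\omega|^2-|\omega|^2}\,|\omega|^{-d-\alpha}\,d\omega .
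\]
The matrix $N^\top N=I_d-A^\top A$ is invertible, so $p-d\ge d$. Hence some subspace $\tilde V$ has an
orthonormal basis with upper block $A/\rho$. Replacing $\omega$ by $\rho\omega$ in the formula for
$H(\tilde V)$ gives
\[
 H(\tilde V)=c\rho^{-\alpha}\int\|\psi_0(A\omega)\|^2\,e^{|A\omega|^2-\rho^2|\omega|^2}\,
 |\omega|^{-d-\alpha}\,d\omega\ \ge\ \rho^{-\alpha}H(V).\qedhere
\]
\end{proof}

By Theorem~\ref{thm:one}, the guarantee of one direction cannot be raised to two. The hypothesis of
the proposition cannot be dropped either: for $d\ge2$, independence of the noise does not by itself
protect any direction.

\begin{theorem}\label{thm:distance}
Let $k_X$ be a distance kernel, $d\ge2$, $p\ge2d$ and $\eps\in(0,1)$. There is a model with binary $Y$,
in which $X$ has a compactly supported density, such that every maximizer satisfies $\rho(V_*)<\eps$.
\end{theorem}

These four statements prove the table. The examples behind Theorems~\ref{thm:bounded}
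and~\ref{thm:distance} are worst cases, with small values of HSIC, and they become more extreme as
$\eps\to0$. Our last result measures how complicated an example has to be, in the simplest setting.

\begin{theorem}\label{thm:poly}
Let $d=1$, $p\ge2$ and $X\sim\mathcal N(0,I_p)$. Let $k_X$ be a Gaussian kernel of any bandwidth and let
$k_Y(y,y')=yy'$. Denote by $r_n$ the infimum of $\rho(V_*)$ over all responses $Y=f(X_1)$, with $f$ a
nonconstant polynomial of degree at most $n$, and over all maximizers $V_*$. Then $r_n=1$ if and only
if $n\le8$. Moreover, for absolute constants $c,C>0$ and all $n\ge1$,
\[
 c\,n^{-1/2}\le r_n\le C\,n^{-1/2}.
\]
\end{theorem}

\subsection{Connections to Prior Literature}

The closest work is that of Liu and Ruan~\cite{LiuRuan24}, from which we take the idea that removing a
relevant coordinate can raise HSIC. Their distribution is chosen after the kernel, their kernels are
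bounded, and their additional coordinates are constant. In~\eqref{eq:procedure}, a relevant direction
can be removed only by putting noise of unit variance in its place, which has a cost of its own, so
different examples are needed. Liu and Ruan also observe that, for characteristic kernels, the
selected variables are never independent of a response that depends on $X$.
Theorems~\ref{thm:bounded} and~\ref{thm:distance} show that for projections the corresponding
statement, $\rho(V_*)>0$, has no uniform quantitative version.

Sheng and Yin~\cite{ShengYin13} introduced~\eqref{eq:procedure} for distance covariance and $d=1$. The
scaling argument for $d=1$ in Proposition~\ref{prop:positive} is theirs. Consistency for general $d$
under independence of $Z$ and $W$ is asserted in~\cite{ShengYin16} and quoted in~\cite{WuChen21}. It is
asserted for $\alpha$-distance covariance and compactly supported covariates
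in~\cite[Proposition~3.1]{Huang24}. Theorems~\ref{thm:one} and~\ref{thm:distance} show that these
assertions fail for every $d\ge2$. (For bounded data the empirical criterion converges uniformly in
$V$, so the estimator inherits the failure of the population maximizer.) The proof in~\cite{Huang24}
uses the step that a linear contraction of $Z$ cannot increase its distance covariance with $Y$. This
holds in one dimension. For a coordinate projection it is the very monotonicity that Liu and Ruan
disproved for bounded kernels.

Zhang and Yin~\cite{ZhangYin15} proposed the single-index version of~\eqref{eq:procedure} with HSIC.
Theorem~\ref{thm:bounded} shows that, with a bounded radial kernel, Gaussian covariates do not suffice
for it to identify the index. Kong~\cite{Kong26} shows that, on finite alphabets of varying size, no
nonzero polynomial dependence measure that vanishes under independence satisfies the data processing
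inequality. That result concerns arbitrary channels and does not locate maximizers among projections.

Our examples do not concern the minimization of conditional dependence, which is
consistent under suitable conditions~\cite{Fukumizu09}, or kernels outside Assumption~\ref{as:kx},
such as the Hermite kernels of~\cite{Bietti23}. Hermite expansions are a standard tool for Gaussian
index models~\cite{Bietti23}, and the noise in Theorem~\ref{thm:distance} is built from a classical
Riesz product~\cite{Zygmund59}.

\section{Proofs}

We first evaluate HSIC for Gaussian covariates and then prove the four theorems in order. Throughout,
$G$ is a standard Gaussian vector in $\R^d$ and $f(Z)=\E[Y\mid X]$.

\subsection{Evaluation of HSIC}

If $Y$ is binary, then $\bar\Phi(Y)$ is $Y-\E Y$ times a fixed nonzero vector. The same holds for any
$Y$ when $k_Y$ is linear. Dropping a positive constant, we may therefore take $\psi$ and $\psi_0$ to be
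scalar, with $\psi_0(u)=\E[(f(Z)-\E Y)e^{iu\cdot Z}]$.

\begin{lemma}\label{lem:gauss}
Let $X\sim\mathcal N(0,I_p)$, $F(u)=e^{|u|^2/2}\psi_0(u)$ and $s_t=2t/(1+4t)\in(0,1/2)$. Then
\[
 H(V)=\int(1+4t)^{-d/2}\;\E\big|F(\sqrt{s_t}\,AG)\big|^2\,\mu(dt).
\]
\end{lemma}

\begin{proof}
The integrand in~\eqref{eq:fourier} is $|F(A\omega)|^2e^{-|\omega|^2}$. The product of
$e^{-|\omega|^2}$ and the density of $\mathcal N(0,2tI_d)$ is $(1+4t)^{-d/2}$ times the density of
$\mathcal N(0,s_tI_d)$.
\end{proof}

We also need to recognize the central subspace. A binary $Y$ is conditionally independent of $X$ given
$P_VX$ exactly when $f(Z)$ is almost surely a function of $P_VX$. If $X$ has a positive density, the
central subspace is therefore $V_0$ as soon as $f$ has no \emph{invariant direction}, that is, no line
of translations that preserve it almost everywhere. When $f$ is real analytic, it suffices that the
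density be positive on some ball. A nonzero function of compact support has no invariant direction.
Neither does a trigonometric sum whose frequencies span $\R^d$.

\subsection{The explicit example}

Put $b=2\sqrt e-1$ and $g(u)=1-(\cosh u-1)/b$. The next lemma says that including the factor $g$ can
only reduce the objective, whatever its correlation with the first coordinate. The calculation is in
Appendix~\ref{app:ineq}.

\begin{lemma}\label{lem:ineq}
Let $(U_1,U_2)$ be centered and jointly Gaussian with variances $v_1,v_2\in[0,1/2]$. Then
\[
 \E\big[\sinh^2(U_1)\,g(U_2)^2\big]\le\E\sinh^2(U_1)=\tfrac12(e^{2v_1}-1),
\]
and the inequality is strict if $v_1v_2>0$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:one}}
The function $f$ in~\eqref{eq:example} is odd and bounded by one. Its frequencies include $e_1$ and
$e_1+e_j$ for $2\le j\le d$, so the central subspace is $V_0$. For real $u$,
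\[
 e^{u^2/2}\,\E[\sin(X_1)e^{iuX_1}]=ie^{-1/2}\sinh u,\qquad
 e^{u^2/2}\,\E[\cos(X_1)e^{iuX_1}]=e^{-1/2}\cosh u .
\]
Since $2-e^{-1/2}\cosh u=e^{-1/2}b\,g(u)$, we obtain, up to a nonzero constant factor,
\[
 F(u)=\frac1{d-1}\sum_{j=2}^d\sinh(u_1)\,g(u_j).
\]
Fix $t$ and let $U=\sqrt{s_t}\,AG$. The variance of $U_j$ is $s_tc_j$, where $c_j=|P_Ve_j|^2\le1$. By
convexity of the square and Lemma~\ref{lem:ineq},
\[
 \E|F(U)|^2\le\frac1{d-1}\sum_{j=2}^d\E\big[\sinh^2(U_1)\,g(U_j)^2\big]
 \le\tfrac12(e^{2s_tc_1}-1)\le\tfrac12(e^{2s_t}-1).
\]
Equality throughout forces $c_1=1$ and then $c_2=\dots=c_d=0$. Conversely these conditions give
equality, because $g(0)=1$. They do not depend on $t$, and they describe the subspaces in the theorem,
which exist because $p-d\ge d-1$. Integrating over $t$ with Lemma~\ref{lem:gauss} proves the claim about
subspaces. Some of these maximizers are coordinate subspaces, which gives the claim about feature sets.
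\qed

\subsection{Bounded kernels}

Tilting $V$ away from $V_0$ shrinks the scale at which the signal is seen. We put the signal at a
scale much larger than that of the kernel, so that a large tilt is rewarded.

\paragraph{Proof of Theorem~\ref{thm:bounded}}
Let $\chi(u)=u_1^2e^{-|u|^2}$, and for $D\in\R^{d\times d}$ define
\[
 J(D)=\int(1+4t)^{-d/2}\,\E\chi(\sqrt{s_t}\,DG)\,\mu(dt).
\]
Clearly $J(I_d)>0$. As $\|D\|\to\infty$ we have $|DG|\to\infty$ in probability. Since $\chi$ is bounded
and vanishes at infinity, and $\mu$ is finite, dominated convergence gives $J(D)\to0$. Choose $R\ge1$
such that $J(D)\le J(I_d)/2$ whenever $\|D\|\ge R$, and set $\tau=R/\eps>1$.

Let $q$ be $-\tau\,\partial/\partial z_1$ applied to the density of $\mathcal N(0,(1+\tau^2)I_d)$. It is
odd and integrable, and
\[
 \hat q(u):=\int q(z)e^{iu\cdot z}dz=i\tau u_1e^{-(1+\tau^2)|u|^2/2},\qquad
 e^{|u|^2}|\hat q(u)|^2=\chi(\tau u).
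\]
Let $H_\infty$ be the last integral in~\eqref{eq:fourier}, with $\hat q$ in place of $\psi_0$ and with
standard Gaussian $W$. The computation in Lemma~\ref{lem:gauss} gives $H_\infty(V)=J(\tau A)$. Since
$p\ge2d$, the choice $A=I_d/\tau$ is feasible. Therefore
\begin{equation}\label{eq:gap}
 \sup_{\rho(V)\ge\eps}H_\infty(V)\le\tfrac12J(I_d),\qquad\sup_VH_\infty(V)\ge J(I_d).
\end{equation}

It remains to realize $q$ approximately by a binary response. Let $\gamma_d$ be the standard Gaussian
density and put $f(z)=c_L\,q(z)\mathbf 1_{\{|z|\le L\}}/\gamma_d(z)$, with $c_L>0$ small enough that
$|f|\le1$. This $f$ is odd, nonzero and compactly supported, so it defines a model with $\E Y=0$. As
$L\to\infty$, the function $\psi_0/c_L$ converges uniformly to the bounded function $\hat q$. Since
$\Lambda$ is finite, $H/c_L^2\to H_\infty$ uniformly in $V$. By~\eqref{eq:gap}, for large $L$ no subspace
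with $\rho(V)\ge\eps$ is a maximizer. \qed

\subsection{Distance kernels with non-Gaussian noise}

We make $\psi$ a sum of well separated Gaussian bumps, so that $H(V)$ is essentially a weighted count of
the bump centers that lie in $V$. Only three subspaces will contain many centers. One is $V_0$. The other
two are nearly orthogonal to $V_0$ and cut the bumps along larger sections. We standardize $W$ only at
the last step. Formula~\eqref{eq:fourier} does not require it.

\subsubsection{Definition of the distribution}

Put $L=1/\eps$ and $c_0=2^{-d-2}(3L)^{-d-\alpha}$. Choose an integer $M\ge d+2$ and a number
$\sigma\in(0,1/L]$ with
\begin{equation}\label{eq:params}
 c_0M>2(d+1)3^{d-1},\qquad c_0\,\sigma^{1-d}>2 .
\end{equation}
The second condition can be met because $d\ge2$. Define the injective map $T:\R^d\to\R^{p-d}$ by
\[
 Tz=(Lz_1,\ z_2/\sigma,\ \dots,\ z_d/\sigma,\ 0,\dots,0).
\]
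Choose $\theta_1,\dots,\theta_M\in\R^d$ whose $dM$ coordinates are algebraically independent over
$\mathbb Q$, and which are so close to $2e_1$ that
\[
 |\theta_j|\ge1,\qquad|(\theta_j,T\theta_j)|\le3L .
\]
Let $\Theta\in\R^{d\times M}$ have columns $\theta_j$. For a large parameter $R$, let
$Z\sim\mathcal N(0,I_d)$ and let $Y$ be binary with
\[
 f(z)=\frac1M\sum_{j=1}^M\sin(R\,\theta_j\cdot z).
\]
Independently, let $W$ have density proportional to
\[
 e^{-|w|^2/(2\sigma^2)}\prod_{j=1}^M\big(1+\cos(R\,T\theta_j\cdot w)\big).
\]

\subsubsection{The limiting objective}

Let $\Sigma=\mathrm{diag}(I_d,\sigma^2I_{p-d})$ and $|x|_\Sigma^2=x^\top\Sigma x$. Define the set of
\emph{centers}
\[
 \cP=\big\{(\pm\theta_j,\ T\Theta\eta):\ 1\le j\le M,\ \eta\in\{0,\pm1\}^M\big\}.
\]
The listed points are distinct, by algebraic independence. Give the center
$\zeta=(\pm\theta_j,T\Theta\eta)$ the coefficient $a_\zeta=\pm2^{-\sum_l|\eta_l|}$. Expanding the sines
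and the product into exponentials shows that $\psi$ is a nonzero constant multiple of
\[
 \Psi_R(x)=\sum_{\zeta\in\cP}a_\zeta\,e^{-|x-R\zeta|_\Sigma^2/2}.
\]
By~\eqref{eq:fourier}, $H$ is then a positive multiple of
\[
 H_R(V)=\pi^{-d/2}R^{d+\alpha}\int_V\Psi_R(x)^2\,|x|^{-d-\alpha}\,dx,
\]
where $dx$ is Lebesgue measure on $V$. Define
\[
 \Gamma(V)=\det(B^\top\Sigma B)^{-1/2}\sum_{\zeta\in\cP\cap V}a_\zeta^2\,|\zeta|^{-d-\alpha}.
\]

\begin{lemma}\label{lem:limit}
For fixed $V$, $H_R(V)\to\Gamma(V)$ as $R\to\infty$. If $R_n\to\infty$ and $V_n\to V$, then
$\limsup_nH_{R_n}(V_n)\le\Gamma(V)$.
\end{lemma}

The proof is in Appendix~\ref{app:limit}.

\subsubsection{Properties of $\Gamma$}

For $c\in\{0,\pm1\}$ let $V^{c}=\{(z,cTz):z\in\R^d\}$, so that $V^0=V_0$.

\begin{lemma}[Rigidity]\label{lem:rigid}
A $d$-dimensional subspace $V\notin\{V^{-1},V^0,V^1\}$ contains at most $2(d+1)3^{d-1}$ centers.
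\end{lemma}

\begin{proof}
To a pair $(x,y)\in\mathbb Q^M\times\mathbb Q^M$ associate the vector $(\Theta x,T\Theta y)$. Let
$\mathcal U$ be the rational vector space of pairs whose associated vector lies in $V$. The centers are
associated with the pairs $(\pm e_j,\eta)$, and we call $j$ the \emph{index} of such a center.

We use the following principle. Let $(x_l,y_l)$ be finitely many rational pairs. If the vectors
$(\Theta'x_l,\Theta'y_l)$ are linearly independent for some $\Theta'\in\R^{d\times M}$, then the
associated vectors are linearly independent. Indeed, some maximal minor is a nonzero polynomial in the
entries of $\Theta'$ with rational coefficients. It therefore does not vanish at $\Theta$, and $T$ is
injective.

Suppose first that at least $d+2$ indices occur among the centers in $V$. We claim that $x$ and $y$ are
linearly dependent for every $(x,y)\in\mathcal U$. If not, we can choose $d$ centers in $V$, with pairs
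$(x_l,y_l)$, such that $x,y,x_1,\dots,x_d$ are linearly independent. Take $\Theta'$ with $\Theta'x=0$,
$\Theta'y=e_1$ and $\Theta'x_l=e_l$. The $d+1$ vectors $(0,e_1)$ and $(e_l,\Theta'y_l)$ are linearly
independent. The principle gives $\dim V\ge d+1$, a contradiction.

By the claim, each center in $V$ has a pair of the form $(x,cx)$ with $c\in\{0,\pm1\}$. Applying the claim
to the sum of two such pairs with different indices shows that they have the same $c$. Any $d$ of the
$\theta_j$ are linearly independent, so $V=V^c$, which was excluded.

Hence at most $d+1$ indices occur, and there are at most $2(d+1)$ possible values of $x=\pm e_j$. Fix one
that occurs. Then $V\not\subseteq V_0^\perp$, so $\dim(V\cap V_0^\perp)\le d-1$. If $(x,\eta)$ and
$(x,\eta')$ are in $\mathcal U$, then $(0,T\Theta(\eta-\eta'))\in V\cap V_0^\perp$. By the principle, no
$d$ of these differences $\eta-\eta'$ are linearly independent. So the admissible $\eta$ lie in an affine
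subspace of dimension at most $d-1$. Its points are determined by a suitable set of at most $d-1$
coordinates, and so it contains at most $3^{d-1}$ points of $\{0,\pm1\}^M$.
\end{proof}

\begin{lemma}\label{lem:gamma}
$\Gamma(V)<\Gamma(V^1)$ for every $V\notin\{V^{-1},V^1\}$.
\end{lemma}

\begin{proof}
Let $t_1=L$ and $t_2=\dots=t_d=1/\sigma$ be the singular values of $T$. For $V^1$,
\[
 \det(B^\top\Sigma B)^{-1/2}=\prod_{l=1}^d\Big(\frac{1+t_l^2}{1+\sigma^2t_l^2}\Big)^{1/2}
 \ge2^{-d}\sigma^{1-d}.
\]
The subspace $V^1$ contains the $M$ centers $(\theta_j,T\theta_j)$, each with $a_\zeta^2=1/4$ and
$|\zeta|\le3L$. Thus $\Gamma(V^1)\ge c_0M\sigma^{1-d}$.

For $V_0$ the determinant is one and the only centers are $(\pm\theta_j,0)$. Thus $\Gamma(V_0)\le2M$.

Finally, let $V\notin\{V^{-1},V^0,V^1\}$ and let $\zeta\in\cP\cap V$. All eigenvalues of $B^\top\Sigma B$
are at least $\sigma^2$, and the largest is at least $|\zeta|_\Sigma^2/|\zeta|^2\ge|\zeta|^{-2}$. So
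$\zeta$ contributes at most $\sigma^{1-d}|\zeta|^{1-d-\alpha}\le\sigma^{1-d}$ to $\Gamma(V)$.
Lemma~\ref{lem:rigid} gives $\Gamma(V)\le2(d+1)3^{d-1}\sigma^{1-d}$. The result follows
from~\eqref{eq:params}.
\end{proof}

\subsubsection{Finalizing arguments}

The following stability property, proved in Appendix~\ref{app:cont}, lets us standardize and truncate
the covariates.

\begin{lemma}\label{lem:cont}
Let $(X^{(n)},Y^{(n)})\to(X,Y)$ in distribution, with binary responses and
$\E[X^{(n)}X^{(n)\top}]\preceq I_p$. Then the corresponding objectives converge to $H$ uniformly in $V$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:distance}}
Let $V$ be a limit of maximizers $V_n$ of $H_{R_n}$, where $R_n\to\infty$. By Lemma~\ref{lem:limit},
\[
 \Gamma(V^1)=\lim_nH_{R_n}(V^1)\le\limsup_nH_{R_n}(V_n)\le\Gamma(V).
\]
Lemma~\ref{lem:gamma} gives $V=V^{\pm1}$. The smallest singular value of $T$ is $L$, so
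$\rho(V^{\pm1})=(1+L^2)^{-1/2}<\eps$. By compactness, for all large $R$,
\begin{equation}\label{eq:strict}
 \max_{\rho(V)\ge\eps}H(V)<\max_VH(V).
\end{equation}
The law of $W$ is symmetric, and $\Cov(W)\to\sigma^2I$ as $R\to\infty$ by the Riemann--Lebesgue lemma.
Fix $R$ so large that~\eqref{eq:strict} holds and $K=\Cov(W)\prec I$.

With probability $\delta$, independently of everything else, replace $W$ by a draw from
$\mathcal N(0,\delta^{-1}(I-(1-\delta)K))$. The new noise has covariance $I$ and a positive density, and
it converges in distribution to $W$ as $\delta\to0$. By Lemma~\ref{lem:cont}, we may fix $\delta>0$ for
which~\eqref{eq:strict} still holds.

Last, condition $Z$ and $W$ separately to lie in centered balls of radius $n$. Multiply each by the
inverse square root of its covariance, and generate $Y$ from the same function $f$. The resulting
distributions converge to the previous one as $n\to\infty$, so~\eqref{eq:strict} holds for large $n$. The
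covariates are now standardized and compactly supported, and $W$ is independent of $(Z,Y)$. The function
$f$ is real analytic and its frequencies span $\R^d$, so the central subspace is $V_0$. \qed

\subsection{Polynomial links}

Here $d=1$. Let $\gamma$ be the standard Gaussian density and let $h_k$ be its orthonormal Hermite
polynomials. We use the classical identities~\cite{Szego75}
\begin{equation}\label{eq:hermite}
 uh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1},\qquad
 \sum_{k\ge0}r^kh_k(u)^2=\frac{e^{ru^2/(1+r)}}{\sqrt{1-r^2}}\quad(0\le r<1),
\end{equation}
and $\E[h_k(G)e^{iuG}]=(iu)^ke^{-u^2/2}/\sqrt{k!}$.

If $f=\sum_{k\le n}c_kh_k$, then $F(u)=\sum_{1\le k\le n}c_k(iu)^k/\sqrt{k!}$. Its real part is even and
its imaginary part is odd, so they are orthogonal under any centered Gaussian law. For the Gaussian
kernel $\mu$ is a point mass at some $t$. Put
$P(u)=(\operatorname{Re}F+\operatorname{Im}F)(\sqrt{s_t}\,u)$. By Lemma~\ref{lem:gauss}, $H(V)$ is a
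positive multiple of $\ell(\rho(V))$, where
\begin{equation}\label{eq:ell}
 \ell(\rho)=\E P(\rho G)^2=\frac1\rho\int P(u)^2\,\gamma(u/\rho)\,du\quad(0<\rho\le1),\qquad\ell(0)=0.
\end{equation}
As $f$ varies, $P$ ranges over all nonzero real polynomials of degree at most $n$ with $P(0)=0$. In
particular $r_n$ does not depend on the bandwidth. Let $\lambda_n>0$ be the minimum of
$\E[G^2Q(G)^2]$ over odd real polynomials $Q$ of degree at most $n$ with $\E Q(G)^2=1$.

\begin{lemma}\label{lem:lambda}
$\lambda_n>1$ for $n\le8$, $\lambda_n<1$ for $n\ge9$, and $\lambda_n\le240/n$.
\end{lemma}

The proof is in Appendix~\ref{app:lambda}.

\paragraph{Proof of Theorem~\ref{thm:poly}}
\emph{Degrees at most eight.} Differentiating~\eqref{eq:ell} gives
$\rho\,\ell'(\rho)=\E[P(\rho G)^2(G^2-1)]$. For $n\le8$ and fixed $\rho>0$, write
$P(\rho u)=Q_1(u)+uQ_2(u)$, with $Q_1,Q_2$ odd of degree at most seven and not both zero. The cross term
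vanishes by symmetry, and $u^2(u^2-1)\ge u^2-1$. Hence
\[
 \rho\,\ell'(\rho)\ge\E[Q_1(G)^2(G^2-1)]+\E[Q_2(G)^2(G^2-1)]>0
\]
by Lemma~\ref{lem:lambda}. So $\ell$ is strictly increasing and $r_n=1$.

\emph{Upper bound.} Let $n\ge9$, write $\lambda=\lambda_n<1$, and let $P$ attain the minimum that defines
$\lambda$. Then $\nu(du)=P(u)^2\gamma(u)\,du$ is a probability measure with second moment $\lambda$, and
\[
 \ell(\rho)=\frac1\rho\int e^{-u^2(\rho^{-2}-1)/2}\,\nu(du).
\]
Thus $\ell(\rho)\le1/\rho$ on $(0,1]$, while Jensen's inequality gives
$\ell(\sqrt\lambda)\ge(\lambda e^{1-\lambda})^{-1/2}$. Every maximizer therefore satisfies
$\rho^2\le\lambda e^{1-\lambda}$. This is less than one, and it is at most $240e/n$.

\emph{Lower bound.} Take any admissible $P$, scaled so that $\max_{[0,1]}\ell=1$. Write $P(u)=uQ(u)$ and
$I=\E Q(G)^2$. Below, $C_1,C_2,C_3$ are absolute constants. Since $\deg Q<n$, the Cauchy--Schwarz
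inequality and~\eqref{eq:hermite} with $r=1-1/n$ give
\begin{equation}\label{eq:pointwise}
 Q(u)^2\le I\sum_{k<n}h_k(u)^2\le e\sqrt n\,I\,e^{u^2/2}.
\end{equation}
We bound $I=\int Q^2\gamma$ by splitting the line into three regions. Put $a_0=1/(5\sqrt n)$.
\begin{itemize}
\item By~\eqref{eq:pointwise}, the region $|u|\le a_0$ contributes at most
$2a_0e\sqrt n\,I/\sqrt{2\pi}\le I/2$.
\item For $0<a\le1$, \eqref{eq:ell} and $\ell(a)\le1$ give $\int_{-a}^aP(u)^2du\le a/\gamma(1)$. So the
region $a/2<|u|\le a$ contributes at most $C_1/a$. Summing over $a=1,\frac12,\frac14,\dots$ with
$a\ge a_0$, the region $a_0<|u|\le1$ contributes at most $2C_1/a_0$.
\item The region $|u|>1$ contributes at most $\ell(1)\le1$.
\end{itemize}
Hence $I\le C_2\sqrt n$. Then~\eqref{eq:pointwise} gives $P(u)^2\le C_3\,n\,u^2e^{u^2/2}$, and so
$\ell(\rho)\le C_3\,n\rho^2(1-\rho^2)^{-3/2}$ for $\rho<1$. A maximizer has $\ell(\rho)=1$, which forces
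$\rho\ge c/\sqrt n$. \qed

\appendix
\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:ineq}}\label{app:ineq}

From $(\cosh u-1)^2=\frac12(\cosh2u-1)-2(\cosh u-1)$ and $4(1+b)=8\sqrt e$ we get
\[
 2b^2\big(g(u)^2-1\big)=(\cosh2u-1)-8\sqrt e\,(\cosh u-1).
\]
Define $m(\lambda)=\E[2\sinh^2(U_1)(\cosh(\lambda U_2)-1)]$. Then
\[
 4b^2\,\E\big[\sinh^2(U_1)\,(g(U_2)^2-1)\big]=m(2)-8\sqrt e\,m(1).
\]
Let $c=\Cov(U_1,U_2)$, so that $|c|\le1/2$. Using $2\sinh^2x=\cosh2x-1$ and the Gaussian moment
generating function,
\[
 m(\lambda)=(e^{2v_1}-1)(e^{\lambda^2v_2/2}-1)+e^{2v_1+\lambda^2v_2/2}\big(\cosh(2\lambda c)-1\big).
\]
Both terms are nonnegative. Put $x=e^{v_2/2}\in[1,e^{1/4}]$. When $\lambda$ goes from $1$ to $2$, the
first term is multiplied by $1+x+x^2+x^3\le4e^{3/4}$. The second is multiplied by
$4x^3\cosh^2c\le4e^{3/4}e^{c^2}\le4e$. Hence
\[
 m(2)-8\sqrt e\,m(1)\le4\sqrt e\,(\sqrt e-2)\,m(1).
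\]
The lemma follows because $\sqrt e<2$, and $m(1)>0$ when $v_1v_2>0$. \qed

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Let $\dist_\Sigma$ denote distance in the norm $|\cdot|_\Sigma$. We show that, uniformly in $V$,
\begin{equation}\label{eq:uniform}
 H_R(V)=\det(B^\top\Sigma B)^{-1/2}\sum_{\zeta\in\cP}a_\zeta^2\,|\zeta|^{-d-\alpha}\,
 e^{-R^2\dist_\Sigma(\zeta,V)^2}+o(1).
\end{equation}
Both claims follow, because $\cP$ is finite and the determinant and the distances are continuous in $V$.
Below, $c>0$ and the implied constants do not depend on $R$ or $V$.

For large $R$, the balls $D_\zeta=\{x:|x-R\zeta|\le\sqrt R\}$ are disjoint from each other and from the
unit ball. We have $\Psi_R(0)=0$ because $a_{-\zeta}=-a_\zeta$, and $|\nabla\Psi_R|=O(e^{-cR})$ on the
unit ball. Each bump is $O(e^{-cR})$ outside its own ball $D_\zeta$. So
$|\Psi_R(x)|=O(e^{-cR})\min(1,|x|)$ outside $\bigcup_\zeta D_\zeta$. Since $0<\alpha<2$, this region
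contributes $o(1)$ to $H_R(V)$. On $D_\zeta$,
\[
 \Psi_R(x)^2=a_\zeta^2\,e^{-|x-R\zeta|_\Sigma^2}+O(e^{-cR}),\qquad
 R^{d+\alpha}|x|^{-d-\alpha}=|\zeta|^{-d-\alpha}\big(1+O(R^{-1/2})\big),
\]
and $V\cap D_\zeta$ has measure $O(R^{d/2})$. Finally,
\[
 \int_Ve^{-|x-R\zeta|_\Sigma^2}dx
 =\pi^{d/2}\det(B^\top\Sigma B)^{-1/2}\,e^{-R^2\dist_\Sigma(\zeta,V)^2}\le\pi^{d/2}\sigma^{-d},
\]
and the part of this integral outside $D_\zeta$ is at most
$e^{-\sigma^2R/2}\int_Ve^{-|x-R\zeta|_\Sigma^2/2}dx=O(e^{-cR})$. Summing over $\zeta$
proves~\eqref{eq:uniform}. \qed

\subsection{Proof of Lemma~\ref{lem:cont}}\label{app:cont}

The functions $\psi_n(\xi)=\E[(Y^{(n)}-\E Y^{(n)})e^{i\xi\cdot X^{(n)}}]$ converge pointwise to $\psi$.
They vanish at zero, and by the Cauchy--Schwarz inequality they are $1$-Lipschitz and bounded by one.
Hence they converge uniformly on compact sets, and $|\psi_n(\xi)|\le\min(1,|\xi|)$.
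By~\eqref{eq:fourier}, the two objectives differ at every $V$ by at most
\[
 \int\sup_{|\xi|=|\omega|}\big||\psi_n(\xi)|^2-|\psi(\xi)|^2\big|\,\Lambda(d\omega).
\]
This tends to zero by dominated convergence, since $\Lambda$ integrates $\min(1,|\omega|^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:lambda}}\label{app:lambda}

By~\eqref{eq:hermite}, the quadratic form $Q\mapsto\E[(G^2-1)Q(G)^2]$ is tridiagonal in the basis
$h_1,h_3,h_5,h_7,h_9$. Its diagonal entries are $2,6,10,14,18$, and the squares of its off-diagonal
entries are $6,20,42,72$. The leading principal minors are therefore
\[
 2,\quad6\cdot2-6=6,\quad10\cdot6-20\cdot2=20,\quad14\cdot20-42\cdot6=28,\quad
 18\cdot28-72\cdot20=-936 .
\]
So the form is positive definite on odd polynomials of degree at most seven, and it takes a negative
value at degree nine. This proves the first two claims.

For the third, let $m=\lceil n/2\rceil$ and $a_j=\min(j,m+1-j)$ for $1\le j\le m+1$. Put
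$Q=\sum_{j=1}^m(-1)^ja_jh_{2j-1}$. Then $\E Q(G)^2=\sum_ja_j^2\ge m^3/12$. By~\eqref{eq:hermite}, the
coefficient of $h_0$ in $uQ(u)$ has absolute value one. For $1\le j\le m$, that of $h_{2j}$ has absolute
value
\[
 \big|\sqrt{2j}\,a_j-\sqrt{2j+1}\,a_{j+1}\big|\le\sqrt{2j+1}+\frac{a_j}{2\sqrt{2j}}\le3\sqrt m .
\]
Hence $\E[G^2Q(G)^2]\le10m^2$, and $\lambda_n\le120/m\le240/n$. \qed

\end{document}
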